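\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Capa}{Cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Covering with the affine ensemble]{Covering the line with the affine ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We regard each point $x+is$ of the affine ensemble as a random interval
$x+sA$, where $A$ is a fixed bounded open interval, and ask whether the
intervals with $s<1$ cover every real number infinitely often. For every
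admissible wavelet, this happens almost surely if and only if an explicit
exponent $\gamma$ is at least $1$. The probability that a compact subset of
$[0,1]$ is not covered is comparable to its $\gamma$-dimensional capacity,
and for $\gamma<1$ the finitely covered points form a set of dimension
$1-\gamma$. We also obtain a Shepp criterion for uniformly bounded intervals
$A$ depending on the scale and, for fixed $A$, the dimension of the set of
points with a given covering rate. As a special case, the power series with
independent standard complex Gaussian coefficients almost surely has
infinitely many zeros in every Stolz angle of opening $\theta$ if and only if
$\theta\geq\pi(\sqrt{633}-3)/26$.
\end{abstract}

\maketitle

\section{Introduction}

The points of a determinantal point process (DPP) repel each other. They
leave fewer holes than independent points, and the probability of a hole is a
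Fredholm determinant. Abreu, Balazs and Jak\v{s}i\'{c} \cite{ABJ} attached a
DPP to every admissible wavelet $\psi$ and studied its number variance. This
process, \emph{the affine ensemble} $\X_\psi$, lives on the $ax+b$ group,
identified with the half-plane $\Cp$, and has intensity $\rho\,s^{-2}dx\,ds$
for a constant $\rho=\rho(\psi)$. It includes the zeros of the Gaussian power
series \cite{PV} and the processes of the hyperbolic Landau levels \cite{DL}.

In this paper we use the fact that the elements of the $ax+b$ group can be
drawn as intervals. Given a bounded open interval $A$, the point $x+is$
corresponds to $x+sA$, and the affine ensemble becomes a system of mutually
repelling intervals of all sizes. \emph{Do the small ones cover the line?}

For independent intervals the question goes back to Dvoretzky \cite{Dv}. The
Poisson process with the intensity of $\X_\psi$ is Mandelbrot's model of
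random cutouts \cite{Man}, which covers the line exactly when $\rho|A|\geq1$.
Shepp \cite{Sh} found the criterion for general lengths, and Kahane
\cite{Ka} characterized the compact sets that are covered in terms of a
capacity. For the affine ensemble the answer depends on the shape of the
wavelet. Define $\psi_\tau\in L^2(\R)$ by
$\widehat{\psi_\tau}(\xi)=\xi^{-1/2-i\tau}\widehat\psi(\xi)$, and set
\begin{equation}\label{gamma}
\lambda(\tau)=\frac{\int_A|\psi_\tau(u)|^2du}{\int_\R|\psi_\tau(u)|^2du},
\qquad
\gamma=-\frac1{2\pi}\int_\R\log\bigl(1-\lambda(\tau)\bigr)\,d\tau .
\end{equation}
We prove that, for every admissible $\psi$, the intervals with $s<1$ almost
surely cover each real number infinitely often if and only if $\gamma\geq1$.
Since $\frac1{2\pi}\int\lambda=\rho|A|$, we always have $\gamma>\rho|A|$, so
repulsion strictly lowers the threshold. The result follows from versions of
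the criteria of Shepp and Kahane, valid for uniformly bounded intervals $A$
that may depend on $s$ (Theorem \ref{T1}), and from a two-sided estimate for
hole probabilities when $A$ is fixed (Theorem \ref{T2}). For fixed $A$ we also
compute the Hausdorff dimensions of the exceptional sets (Theorem \ref{T3}).

For the Gaussian power series the integral (\ref{gamma}) is elementary. If
$0<\theta<\theta_c$, the boundary points whose Stolz angle of opening $\theta$
contains only finitely many zeros almost surely form a set of dimension
\begin{equation*}
1-\frac{\theta(3\pi+\theta)}{12(\pi^2-\theta^2)},\qquad\text{where}\quad
\theta_c=\frac{\sqrt{633}-3}{26}\,\pi\approx153.4^\circ .
\end{equation*}
If $\theta_c\leq\theta<\pi$, there are almost surely no such points.

We have not found the covering problem treated for a DPP. Recent work concerns
independent centres with a general law \cite{AM} or in higher dimensions
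\cite{Zh}, and centres given by arithmetic sequences \cite{HSSZ}. The closest
results are those on visibility among Poisson obstacles in hyperbolic space
\cite{Ly96,BJST,Th}, and those of Fan \cite{Fan} and Barral and Fan \cite{BF}
on covering rates for independent arcs. The general theory in \cite{BJST}
assumes positive correlations and a finite range of dependence, and the affine
ensemble has neither. Two observations replace them. The first is that an
interval which misses a point lies on one side of it. This makes negative
association a substitute for the Markov property in Kahane's argument. The
second is that admissibility alone forces distant scales to decouple, so that
no decay or smoothness of $\psi$ is needed.

The paper is organized as follows. Section 2 collects the facts we need about
wavelets, DPPs and hyperbolic cones. Section 3 contains the main theorems and
their proofs. In Section 4 they are applied to the Gaussian power series and
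to the Maass--Landau processes, using two computations given in the Appendix.

\section{Background}

\subsection{The wavelet transform and the affine ensemble}

We write $\widehat f(\xi)=(2\pi)^{-1/2}\int f(t)e^{-it\xi}dt$. The Hardy space
$H^2$ consists of the $f\in L^2(\R)$ with $\widehat f=0$ on $(-\infty,0)$. A
nonzero element of $H^2$ cannot vanish on a set of positive measure. The group
law on $\Cp$ is $(x+is)\cdot w=x+sw$, the neutral element is $i$, and the left
Haar measure is $d\mu=s^{-2}dx\,ds$. Throughout, $z=x+is$ and $\psi\in H^2$ is
\emph{admissible}:
\begin{equation*}
\|\psi\|_2=1,\qquad
C_\psi=2\pi\int_0^\infty|\widehat\psi(\xi)|^2\frac{d\xi}{\xi}<\infty .
\end{equation*}
With $\pi(z)\psi(t)=s^{-1/2}\psi((t-x)/s)$, the wavelet transform of $f\in H^2$
is
\begin{equation}\label{W}
W_\psi f(z)=\langle f,\pi(z)\psi\rangle
=s^{1/2}\int_0^\infty\widehat f(\xi)\overline{\widehat\psi(s\xi)}e^{ix\xi}d\xi .
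\end{equation}
Plancherel's theorem gives
\begin{equation}\label{Pl}
\int_\R|W_\psi f(x+is)|^2dx
=2\pi s\int_0^\infty|\widehat f(\xi)|^2|\widehat\psi(s\xi)|^2d\xi .
\end{equation}
Put $\rho=1/C_\psi$. By (\ref{Pl}), $V=\sqrt\rho\,W_\psi$ is an isometry of
$H^2$ into $L^2(\mu)$, and $K=VV^*$ is an orthogonal projection with kernel
\begin{equation*}
K(z,w)=\rho\,\langle\pi(w)\psi,\pi(z)\psi\rangle .
\end{equation*}
The affine ensemble $\X=\X_\psi$ is the DPP with kernel $K$ with respect to
$\mu$. (The kernel in \cite{ABJ} is scaled to be $1$ on the diagonal. It
describes the same process if the reference measure is taken to be $\rho\mu$.)
Since $K(g\cdot z,g\cdot w)=K(z,w)$, the law of $\X$ is invariant under the
group.

For a Borel set $\Omega$, let $T_\Omega=V^*\one_\Omega V$. This operator is
positive and additive in $\Omega$, and it has the same nonzero spectrum as
$\one_\Omega K\one_\Omega$. We have $\tr T_\Omega=\rho\mu(\Omega)$ and
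\begin{equation*}
\tr(T_\Omega T_{\Omega'})=\mathcal K(\Omega,\Omega')
:=\int_\Omega\int_{\Omega'}|K(z,w)|^2d\mu(w)\,d\mu(z).
\end{equation*}

\subsection{Determinantal point processes}

We write $\X(\Omega)$ for the number of points in $\Omega$ and use four known
facts.

\begin{enumerate}
\item[(D1)] For bounded Borel $h$ with compact support,
$\E\prod_{z\in\X}(1+h(z))=\det(1+V^*hV)$; see \cite{So}. In particular, for
relatively compact $\Omega$ and $\kappa\geq-1$,
\begin{equation*}
\Phi_\kappa(\Omega):=\log\E(1+\kappa)^{\X(\Omega)}=\log\det(1+\kappa T_\Omega),
\end{equation*}
where $\Phi_{-1}(\Omega)=\log\PP(\X(\Omega)=0)$.

\item[(D2)] A DPP given by a locally trace class positive contraction is
\emph{negatively associated}: if $f,g$ are bounded increasing functions of the
configurations in two disjoint sets, then $\E fg\leq\E f\,\E g$
\cite[Theorem 3.7]{Ly14}, see also \cite{Gh}. The same follows for two
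decreasing functions and, by truncation, for unbounded nonnegative ones.

\item[(D3)] If $\Omega$ is relatively compact and $\|T_\Omega\|<1$, then $\X$
conditioned on $\X(\Omega)=0$ is again a DPP with a projection kernel. Indeed,
$\widetilde V=\one_{\Omega^c}V(1-T_\Omega)^{-1/2}$ is an isometry, and by (D1)
the conditional expectation of $\prod(1+h(z))$ is
$\det(1+\widetilde V^*h\widetilde V)$.

\item[(D4)] An event that is unaffected by changing $\X$ on compact sets has
probability $0$ or $1$; see \cite[Theorem 1.7]{BQS} and \cite{OO}.
\end{enumerate}

\subsection{Hyperbolic cones}

The hyperbolic distance from $z$ to the vertical geodesic ending at $t\in\R$
is $\operatorname{arsinh}(|x-t|/s)$. For a fixed $M\geq1$ we consider the cones
\begin{equation*}
C_t=\{z:|x-t|<Ms\},\qquad
\mu\bigl(C_t\cap\{r\leq s<r'\}\bigr)=2M\log(r'/r).
\end{equation*}
If $t\neq t'$, an element of the group maps $C_t\cup C_{t'}$ onto
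$C_0\cup C_1$.

\section{Covering by the affine ensemble}

\subsection{The random intervals}

We let the interval $A$ depend on the scale, and we allow an error of order
$s^2$, which is needed to pass to the unit disc. Let $a\leq b$ be bounded Borel
functions on $(0,1)$. For $c\in\R$ put
\begin{equation*}
J_c(z)=\bigl(x+sa(s)-cs^2,\;x+sb(s)+cs^2\bigr),
\end{equation*}
understood to be empty if the endpoints are not in increasing order.

\begin{definition}
A Borel family of open, possibly empty, intervals $I(z)$, $0<s<1$, is
\textbf{regular} with \textbf{aperture} $(a,b)$ if
$J_{-c}(z)\subset I(z)\subset J_c(z)$ for some $c\geq0$ and all $z$. The
aperture is \textbf{constant} if $(a(s),b(s))$ is a fixed nonempty interval
$A$.
\end{definition}

The basic example is $I(z)=x+sA$. From now on only the points of $\X$ with
$s<1$ carry intervals. Let $U$ be the set of real numbers that lie in no $I(z)$,
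$z\in\X$, and let $F$ be the set of those that lie in only finitely many. For
$r,r'\in(0,1]$ put
\begin{equation*}
\Gamma_t(r,r')=\{z:r\leq s<r',\ t\in I(z)\},
\end{equation*}
and let $\Gamma^0_t(r,r')$ be the same set for the family $J_0$. We take
$M=\sup|a|+\sup|b|+c+2$, so these sets lie in $C_t$. Integrating over
horizontal lines, we get
\begin{equation}\label{areas}
\mu\bigl(\Gamma_t(r,1)\triangle\Gamma_t^0(r,1)\bigr)\leq4c,\qquad
\mu\bigl(\Gamma^0_t(r,1)\triangle\Gamma_{t'}^0(r,1)\bigr)\leq\frac{2|t-t'|}{r}.
\end{equation}
We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds with
constants that depend on $\psi$ and on the family, unless stated otherwise.

\subsection{Estimates on cones}

A cone with vertex at $0$ is invariant under dilations, so its concentration
operator is diagonalized by the Mellin transform. For Bergman spaces this is
the hyperbolic case of Vasilevski's theory \cite{Va}. Let $A$ be a nonempty
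bounded open interval. On $\Gamma_A=\{z:0\in x+sA\}$ we use the coordinates
$x=-us$, $s=e^{-v}$, in which $\Gamma_A=A\times\R$ and $d\mu=du\,dv$.

\begin{proposition}\label{P1}
The function $\lambda$ in (\ref{gamma}) is continuous and positive, with
\begin{equation*}
\sup\lambda<1,\qquad\frac1{2\pi}\int_\R\lambda(\tau)\,d\tau=\rho|A| .
\end{equation*}
After a Fourier transform in $v$, the operator
$\one_{\Gamma_A}K\one_{\Gamma_A}$ acts on $L^2(\R;L^2(A))$ as multiplication by
a positive rank one operator of trace $\lambda(\tau)$. In particular,
$\|T_{\Gamma_A}\|<1$ and $0<\gamma<\infty$.
\end{proposition}

\begin{proof}
The map $f\mapsto h$, $h(y)=e^{y/2}\widehat f(e^y)$, is unitary from $H^2$ onto
$L^2(\R)$. Put $g_u(y)=e^{y/2}\widehat\psi(e^y)e^{iue^y}$, so that
$\|g_u\|_2=1$. Then (\ref{W}) becomes
\begin{equation*}
W_\psi f=\int_\R h(y)\overline{g_u(y-v)}\,dy
=\int_\R\widehat h(\tau)\overline{\widehat{g_u}(\tau)}e^{i\tau v}d\tau .
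\end{equation*}
If $\widehat\psi$ has compact support in $(0,\infty)$, the substitution
$\xi=e^y$ gives $\widehat{g_u}(\tau)=\psi_\tau(u)$. In general this holds
almost everywhere, because both sides converge in $L^2_{\rm loc}(\R^2)$ when
$\widehat\psi$ is approximated by its truncations. Thus $\one_{\Gamma_A}V$ is
equivalent to the map $\widehat h(\tau)\mapsto\widehat h(\tau)\phi_\tau$, where
$\phi_\tau=\sqrt{2\pi\rho}\;\overline{\psi_\tau}\,|_A$. Since
$\|\psi_\tau\|_2^2=1/(2\pi\rho)$, we have $\|\phi_\tau\|^2=\lambda(\tau)$. This
proves the assertion about the operator, and also
$\int\lambda=2\pi\rho\int_A\|g_u\|_2^2\,du=2\pi\rho|A|$.

The map $\tau\mapsto\psi_\tau$ is uniformly continuous into $L^2$. Hence
$\lambda$ is uniformly continuous and, being integrable, tends to $0$ at
infinity. As $\psi_\tau$ is a nonzero element of $H^2$, we have
$0<\lambda(\tau)<1$ for each $\tau$. Therefore $\sup\lambda<1$.
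\end{proof}

The next proposition says that different parts of a pair of cones interact
weakly. It uses no pointwise decay of the kernel.

\begin{proposition}\label{P2}
Let $t,t'\in\R$ and $r>0$. Then:
\begin{enumerate}
\item[(a)] $\mathcal K(C_t\cap\{s<r\},\{s\geq r\})\leq2M\rho$.
\item[(b)] If $4Mr\leq|t-t'|$, then
$\mathcal K(C_t\cap\{s<r\},C_{t'}\cap\{s<r\})\leq2M\rho\log3$.
\item[(c)] $\|T_{C_t\cup C_{t'}}\|\leq1-\delta$, where $\delta>0$ depends only
on $\psi$ and $M$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Integrate (\ref{Pl}) against $ds/s$. This gives
\begin{equation*}
\int|W_\psi f(w)|^2\operatorname{Im}w\,d\mu(w)
=2\pi\int_0^\infty|\widehat f(\xi)|^2\frac{d\xi}\xi .
\end{equation*}
For $f=\pi(z)\psi$ the right side equals $sC_\psi$, so
\begin{equation*}
\int|K(z,w)|^2\operatorname{Im}w\,d\mu(w)=\rho s .
\end{equation*}
The integral of $|K(z,\cdot)|^2$ over $\{\operatorname{Im}w\geq r\}$ is
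therefore at most $\rho s/r$. Integrating over $z\in C_t\cap\{s<r\}$ gives
$2M\rho$.

(b) Call the two sets $\Omega$ and $\Omega'$, and assume $d=t'-t>0$. By left
invariance,
\begin{equation*}
\mathcal K(\Omega,\Omega')
=\int|K(i,g)|^2\,\mu\{z\in\Omega:z\cdot g\in\Omega'\}\,d\mu(g).
\end{equation*}
If $z\in\Omega$ and $z\cdot g\in\Omega'$, then $|x-t|<d/4$ and
$|x+s\operatorname{Re}g-t'|<d/4$, whence $d/2<s\operatorname{Re}g<3d/2$. For
fixed $g$, such points $z$ fill an area of at most $2M\log3$. It remains to use
$\int|K(i,g)|^2d\mu(g)=\rho$.

(c) By invariance it suffices to treat $\Omega=C_0\cup C_1$. With $r=1/(4M)$,
split $\Omega$ into $C_0\cap\{s<r\}$, $C_1\cap\{s<r\}$ and
$\Omega\cap\{s\geq r\}$. The last piece lies in $\{|x|<5Ms\}$. In the
corresponding block decomposition of $\one_\Omega K\one_\Omega$, the diagonal
blocks have norm less than $1$ by Proposition \ref{P1}. The other blocks are
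Hilbert--Schmidt by (a) and (b). Hence, if the norm of
$\one_\Omega K\one_\Omega$ were $1$, then $1$ would be an eigenvalue. An
eigenfunction has the form $Vf$ and vanishes off $\Omega$. By (\ref{W}), its
restriction to almost every horizontal line is an element of $H^2$ with bounded
support. Thus $Vf=0$, a contradiction.
\end{proof}

\begin{proposition}\label{P3}
Let $\kappa_0>0$ and $-1\leq\kappa\leq\kappa_0$, and let $\Omega,\Omega'$ be
Borel subsets of $C_t\cup C_{t'}$, relatively compact in $\Cp$. With constants
depending only on $\psi$, $M$ and $\kappa_0$,
\begin{equation}\label{Lip}
|\Phi_\kappa(\Omega)-\Phi_\kappa(\Omega')|\lesssim\mu(\Omega\triangle\Omega'),
\end{equation}
and, if $\Omega$ and $\Omega'$ are disjoint,
\begin{equation}\label{split}
|\Phi_\kappa(\Omega\cup\Omega')-\Phi_\kappa(\Omega)-\Phi_\kappa(\Omega')|
\lesssim\mathcal K(\Omega,\Omega').
\end{equation}
\end{proposition}

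\begin{proof}
Suppose first that the sets are disjoint, and write $T=T_\Omega$,
$T'=T_{\Omega'}$. For $u,v\in[0,1]$ let
\begin{equation*}
\varphi(u,v)=\log\det(1+\kappa uT+\kappa vT'),\qquad
R=(1+\kappa uT+\kappa vT')^{-1}.
\end{equation*}
By Proposition \ref{P2}(c), $\|R\|\leq1/\delta$. Hence
$|\partial_v\varphi|=|\kappa\tr(RT')|\lesssim\mu(\Omega')$, so adding a set
changes $\Phi_\kappa$ by at most a multiple of its area. Comparing two
arbitrary sets with their intersection gives (\ref{Lip}).

Next, $\partial_u\partial_v\varphi=-\kappa^2\|T^{1/2}RT'^{1/2}\|_{HS}^2$. The
resolvent identity gives
\begin{equation*}
T^{1/2}RT'^{1/2}=(1+\kappa uT)^{-1}\,T^{1/2}T'^{1/2}\,
\bigl(1-\kappa vT'^{1/2}RT'^{1/2}\bigr).
\end{equation*}
The outer factors are uniformly bounded, and
$\|T^{1/2}T'^{1/2}\|_{HS}^2=\mathcal K(\Omega,\Omega')$. Integration over the
unit square proves (\ref{split}).
\end{proof}

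\subsection{The covering criterion}

Define the hole probability
\begin{equation*}
p(r)=\det\bigl(1-T_{\Gamma_0^0(r,1)}\bigr),\qquad0<r\leq1,
\end{equation*}
with $p(r)=1$ for $r>1$ and $p(0)=p(0^+)$. By (\ref{Lip}), $p$ is positive and
continuous on $(0,\infty)$, and it is clearly nondecreasing. For a compact set
$E\subset\R$ let
\begin{equation*}
\Capa(E)^{-1}=\inf_\sigma\mathcal E(\sigma),\qquad
\mathcal E(\sigma)=\iint\frac{d\sigma(t)\,d\sigma(t')}{p(|t-t'|)},
\end{equation*}
where $\sigma$ runs over the probability measures on $E$.

Our first theorem shows that the criteria of Shepp and Kahane survive, with a
Fredholm determinant in place of the Poisson exponential. The lower bound is
the usual second moment argument. The upper bound decomposes according to the
leftmost uncovered point, an idea taken from \cite{Ka}, and we arrange the
computation as in \cite{BPP}.

\begin{theorem}\label{T1}
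Let $\psi$ be admissible and let $I$ be a regular family. Uniformly over
compact sets $E\subset\R$,
\begin{equation}\label{cap}
\PP(U\cap E\neq\emptyset)\asymp\Capa(E).
\end{equation}
The probability that $F\cap E=\emptyset$ is $1$ if $\Capa(E)=0$, and is $0$
otherwise. The probability that $F=\emptyset$ is $1$ if
\begin{equation}\label{Shepp}
\int_0^1\frac{dr}{p(r)}=\infty,
\end{equation}
and is $0$ otherwise.
\end{theorem}

\begin{proof}
For $0<\varepsilon<1$ let $U_\varepsilon$ be the set left uncovered by the
intervals with $s\geq\varepsilon$. These sets are closed and decrease to $U$.

\emph{Step 1: one and two points.} We claim that
\begin{equation}\label{two}
\PP(t\in U_\varepsilon)\asymp p(\varepsilon),\qquad
\PP(t,t'\in U_\varepsilon)\asymp
\frac{p(\varepsilon)^2}{p(\max\{|t-t'|,\varepsilon\})}.
\end{equation}
Write $\Phi=\Phi_{-1}$, and let $\approx$ denote equality up to a bounded error.
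By (\ref{areas}), (\ref{Lip}) and translation invariance,
$\Phi(\Gamma_t(r,1))\approx\log p(r)$. This is the first claim. Together with
(\ref{split}) and Proposition \ref{P2}(a), it gives
\begin{equation*}
\Phi(\Gamma_t(\varepsilon,r))\approx\log p(\varepsilon)-\log p(r),
\qquad\varepsilon\leq r\leq1 .
\end{equation*}
Now let $r=\min\{1,\max\{|t-t'|,\varepsilon\}\}$. By (\ref{areas}), the set
$\Gamma_t(\varepsilon,1)\cup\Gamma_{t'}(\varepsilon,1)$ differs by a bounded
area from the union of
\begin{equation*}
\Gamma_t(r,1),\qquad\Gamma_t\bigl(\varepsilon,\tfrac r{4M}\bigr),\qquad
\Gamma_{t'}\bigl(\varepsilon,\tfrac r{4M}\bigr).
\end{equation*}
The last two sets are empty unless $r\leq|t-t'|$. So the three sets are
disjoint, and Proposition \ref{P2}(a),(b) bounds $\mathcal K$ on each pair.
Proposition \ref{P3} yields
\begin{equation*}
\log\PP(t,t'\in U_\varepsilon)\approx
\log p(r)+2\bigl(\log p(\varepsilon)-\log p(r)\bigr),
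\end{equation*}
which is the second claim.

\emph{Step 2: the lower bound.} For a probability measure $\sigma$ on $E$,
(\ref{two}) and the Cauchy--Schwarz inequality give
\begin{equation*}
\PP(U_\varepsilon\cap E\neq\emptyset)\geq
\frac{(\E\,\sigma(U_\varepsilon))^2}{\E\,\sigma(U_\varepsilon)^2}
\gtrsim\frac1{\mathcal E(\sigma)} .
\end{equation*}
By compactness of $E$, the left side tends to $\PP(U\cap E\neq\emptyset)$ as
$\varepsilon\to0$.

\emph{Step 3: finite sets.} Fix $\varepsilon$ and points $t_1<\dots<t_m$. Write
$\Omega_j=\Gamma_{t_j}(\varepsilon,1)$ and $B_j=\{\X(\Omega_j)=0\}$. Let $D_j$
be the event that $j$ is the least index for which $B_j$ occurs, and put
\begin{equation*}
w_j=\PP(D_j),\qquad P=\sum_jw_j,\qquad
k_{jl}=\frac{\PP(B_j\cap B_l)}{\PP(B_j)\PP(B_l)} .
\end{equation*}
Let $j<l$ and condition on $B_j$. Then $D_j$ becomes an increasing event that
depends on $\bigcup_{i<j}\Omega_i\setminus\Omega_j$, while $B_l$ becomes a
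decreasing event that depends on $\Omega_l\setminus\Omega_j$. These two regions
are disjoint, because an interval containing $t_i$ and $t_l$ contains $t_j$. By
(D3) and (D2), the two events are conditionally positively correlated. Hence
\begin{equation*}
\PP(D_j\cap B_l)\geq\PP(D_j)\,\PP(B_l\mid B_j)=w_jk_{jl}\,\PP(B_l),
\end{equation*}
and this also holds for $j=l$. The events $D_j$ are disjoint, so summing over
$j\leq l$ gives $\sum_{j\leq l}w_jk_{jl}\leq1$. Multiplying by $w_l$, summing
over $l$ and using the symmetry of $k_{jl}$, we obtain
\begin{equation}\label{finite}
\sum_{j,l}w_jw_lk_{jl}\leq2P .
\end{equation}

\emph{Step 4: the upper bound.} Suppose $P_0=\PP(U\cap E\neq\emptyset)>0$. Apply
Step 3 to a finite $\varepsilon^2$-net of $E$ and to the family $J_{-c-1}$,
which is regular with the same aperture. If $t\in U$ and
$|t-t_j|\leq\varepsilon^2$, then $t_j$ lies in no $J_{-c-1}(z)$ with $z\in\X$
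and $s\geq\varepsilon$. Thus $P\geq P_0$. By (\ref{two}) and (\ref{finite}),
the probability measure $\sigma_\varepsilon=P^{-1}\sum w_j\delta_{t_j}$
satisfies
\begin{equation*}
\iint\frac{d\sigma_\varepsilon(t)\,d\sigma_\varepsilon(t')}
{p(\max\{|t-t'|,\eta\})}\lesssim\frac1{P_0}
\qquad\text{for all }\eta\geq\varepsilon .
\end{equation*}
For fixed $\eta$ the integrand is continuous. Pass to a weak limit point
$\sigma$ as $\varepsilon\to0$, and then let $\eta\to0$. We get
$\mathcal E(\sigma)\lesssim1/P_0$, which completes the proof of (\ref{cap}).

\emph{Step 5: infinitely many coverings.} If $\Capa(E)>0$, then
$F\cap E\neq\emptyset$ with positive probability, and so almost surely by (D4).
Suppose $\Capa(E)=0$. The set $F$ is the union over $n$ of the sets left
uncovered by the intervals with $s<1/n$. For each $n$ these intervals form a
regular family, whose hole probability is comparable to $p$ by (\ref{Lip}). By
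(\ref{cap}), each of these sets almost surely misses $E$.

It remains to show that $\Capa([0,1])=0$ is equivalent to (\ref{Shepp}). If the
integral converges, Lebesgue measure has finite energy. Conversely, cut $[0,1]$
into at most $2/r$ intervals of length at most $r\leq1$. By the Cauchy--Schwarz
inequality, every probability measure $\sigma$ on $[0,1]$ satisfies
$\sigma\otimes\sigma\{|t-t'|\leq r\}\geq r/2$. Since $1/p$ is nonincreasing,
$\mathcal E(\sigma)\geq\frac12\int_0^1dr/p(r)$.
\end{proof}

\begin{remark}
Step 3 does not use the wavelet. It applies to any DPP of intervals given by a
locally trace class positive contraction, provided that each of the events
$B_j$ has positive probability.
\end{remark}

\subsection{The covering exponent}

For a constant aperture $A$ and $-\infty\leq q<\infty$, put
\begin{equation*}
\Lambda(q)=\frac1{2\pi}\int_\R\log\bigl(1+(e^q-1)\lambda(\tau)\bigr)\,d\tau,
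\end{equation*}
so that $\Lambda(-\infty)=-\gamma$. The first part of the next theorem is a
formula of Szeg\H{o}--Kac type, and we prove it with the trace inequality of
Laptev and Safarov \cite{LS}. The error term is bounded for every admissible
wavelet, which is what decides the critical case $\gamma=1$. For the Bergman
process, related asymptotics in horizontal windows are studied in \cite{AFH}.

\begin{theorem}\label{T2}
Let $\psi$ be admissible and let $I$ be a regular family with constant aperture
$A$. For each $q_0\in\R$, uniformly in $-\infty\leq q\leq q_0$, $t\in\R$ and
$0<r\leq r'\leq1$,
\begin{equation}\label{Szego}
\E\,e^{q\X(\Gamma_t(r,r'))}\asymp(r'/r)^{\Lambda(q)} .
\end{equation}
In particular $p(r)\asymp r^\gamma$ on $(0,1]$. For compact $E\subset[0,1]$,
the probability $\PP(U\cap E\neq\emptyset)$ is comparable to the capacity of
$E$ for the kernel $|t-t'|^{-\gamma}$. Almost surely, $F=\emptyset$ if
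$\gamma\geq1$, and $F\neq\emptyset$ if $\gamma<1$.
\end{theorem}

\begin{proof}
By (\ref{areas}), (\ref{Lip}) and translation invariance, we may replace
$\Gamma_t(r,r')$ by $S=\Gamma_A\cap\{r\leq s<r'\}$. Let
$Q=\one_{\Gamma_A}K\one_{\Gamma_A}$ and $f(y)=\log(1+(e^q-1)y)$. On
$[0,\sup\lambda]$, the function $f$ has constant sign and $f''$ is bounded
uniformly in $q\leq q_0$.

By Proposition \ref{P1}, $f(Q)$ is a Fourier multiplier in $v$, whose symbol has
rank at most one and trace $f(\lambda(\tau))$. The set $S$ corresponds to an
interval of length $\log(r'/r)$ in $v$. Therefore
\begin{equation*}
\tr\bigl(\one_Sf(Q)\one_S\bigr)
=\frac{\log(r'/r)}{2\pi}\int_\R f(\lambda(\tau))\,d\tau=\Lambda(q)\log(r'/r).
\end{equation*}
Let $(e_j)$ be an orthonormal basis of $L^2(S)$ consisting of eigenfunctions of
$\one_SQ\one_S$, with eigenvalues $y_j$. The spectral measure of $Q$ at $e_j$
has mean $y_j$ and variance $\|\one_{\Gamma_A\setminus S}Qe_j\|^2$. Taylor's
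formula at $y_j$ gives
\begin{equation*}
\sum_j\bigl|\langle f(Q)e_j,e_j\rangle-f(y_j)\bigr|
\leq\tfrac12\|f''\|_\infty\,\mathcal K(S,\Gamma_A\setminus S).
\end{equation*}
Proposition \ref{P2}(a), applied at the heights $r$ and $r'$, shows that
$\mathcal K(S,\Gamma_A\setminus S)\leq4M\rho$. Since
$\sum_jf(y_j)=\log\E e^{q\X(S)}$, this proves (\ref{Szego}). The other
assertions follow from the case $q=-\infty$ and Theorem \ref{T1}.
\end{proof}

\subsection{The exceptional sets}

Let $N_n(t)=\X(\Gamma_t(e^{-n},1))$ be the number of intervals with
$s\geq e^{-n}$ that cover $t$. For $\beta\geq0$ put
\begin{equation*}
F_\beta=\Bigl\{t:\lim_{n\to\infty}\frac{N_n(t)}n=\beta\Bigr\},\qquad
\Lambda^*(\beta)=\sup_{q\in\R}\bigl(q\beta-\Lambda(q)\bigr).
\end{equation*}
Note that $F\subset F_0$ and $\Lambda^*(0)=\gamma$. For independent arcs, the
sets $F_\beta$ were studied in \cite{Fan,BF}, where the Poisson rate function
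takes the place of $\Lambda^*$. We write $\dim$ for Hausdorff dimension.

\begin{theorem}\label{T3}
Let $\psi$ be admissible and let $I$ be a regular family with constant
aperture. Fix $\beta\geq0$ and a compact set $E\subset\R$. Almost surely,
$E\cap F_\beta=\emptyset$ if $\dim E<\Lambda^*(\beta)$, and
\begin{equation*}
\dim(E\cap F_\beta)=\dim E-\Lambda^*(\beta)
\qquad\text{if }\dim E>\Lambda^*(\beta).
\end{equation*}
The same holds with $F$ in place of $F_\beta$ and $\gamma$ in place of
$\Lambda^*(\beta)$. In particular, if $\gamma<1$, then $\dim F=1-\gamma$ almost
surely.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $L$ be an interval with $e^{-n-1}<|L|\leq e^{-n}$, and
fix $t_0\in L$. Let $\Omega^+$ and $\Omega^-$ be the sets of $z$ with
$e^{-n}\leq s<1$ such that $t_0$ lies in $J_0(z)$ after this interval is
enlarged, respectively shrunk, by $cs^2+e^{-n}$ at both ends. Then
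$\Omega^-\subset\Gamma_t(e^{-n},1)\subset\Omega^+\subset C_{t_0}$ for all
$t\in L$, and $\mu(\Omega^+\setminus\Omega^-)\leq4(c+1)$. For each fixed $q$,
(\ref{Lip}) and (\ref{Szego}) give
$\E e^{q\X(\Omega^\pm)}\lesssim e^{n\Lambda(q)}$. Markov's inequality, applied
to $\Omega^+$ if $q\geq0$ and to $\Omega^-$ if $q<0$, shows that
\begin{equation*}
\PP\bigl(|N_n(t)-\beta n|\leq\eta n\text{ for some }t\in L\bigr)
\lesssim e^{-n(q\beta-\Lambda(q)-|q|\eta)} .
\end{equation*}
Given $\omega'<\Lambda^*(\beta)$, choose $q$ and $\eta>0$ so that the right side
is $O(|L|^{\omega'})$. The set $F_\beta$ lies in the union over $m$ of the sets
\begin{equation*}
H_m=\{t:|N_n(t)-\beta n|\leq\eta n\text{ for all }n\geq m\}.
\end{equation*}
Let $\omega\geq0$ and $\omega+\omega'>\dim E$. Cover $E$ by intervals $L_i$ of
length at most $e^{-m}$, with $\sum|L_i|^{\omega+\omega'}$ as small as we
please. The expected sum of $|L_i|^\omega$ over those $L_i$ that meet $H_m$ is
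$O(\sum|L_i|^{\omega+\omega'})$. So $E\cap H_m$ almost surely has
$\omega$-dimensional measure zero, and it is empty if $\omega=0$. This proves
the upper bounds for $F_\beta$, and also for $F\subset F_0$.

\emph{Lower bound for $\beta>0$.} Since $0<\lambda\leq\sup\lambda<1$, the convex
function $\Lambda$ is smooth and $\Lambda'$ maps $\R$ onto $(0,\infty)$. Choose
$q$ with $\Lambda'(q)=\beta$, so that $\Lambda^*(\beta)=q\beta-\Lambda(q)$.
Choose $\omega>0$ and $\omega'>\Lambda^*(\beta)$ with $\omega+\omega'<\dim E$.
Constants may now depend on these numbers and on $E$. For $n\geq k_0$ put
\begin{gather*}
Y_n(t)=e^{qN_n(t)-n\Lambda(q)},\\
G_n=\{t:|N_k(t)-\beta k|\leq k^{2/3}\text{ for }k_0\leq k\leq n\}.
\end{gather*}
By (\ref{Szego}), $\E Y_n(t)\asymp1$. Let $k\leq n$ and $\eta=\pm k^{-1/2}$,
with $k$ so large that $q(q+\eta)\geq0$. The counts $N_k$ and $N_n-N_k$ refer
to disjoint sets, so (D2) and (\ref{Szego}) give
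\begin{align*}
\E\,Y_ne^{\eta(N_k-\beta k)}
&\leq e^{-n\Lambda(q)-\eta\beta k}\;\E e^{(q+\eta)N_k}\;\E e^{q(N_n-N_k)}\\
&\lesssim e^{k(\Lambda(q+\eta)-\Lambda(q)-\eta\beta)}\lesssim1 .
\end{align*}
Hence $\E\,Y_n\one\{|N_k-\beta k|>k^{2/3}\}\lesssim e^{-k^{1/6}}$, which is
summable in $k$. We can therefore fix $k_0$ so that
$Z_n(t)=Y_n(t)\one_{G_n}(t)$ satisfies
\begin{equation}\label{m1}
\E Z_n(t)\gtrsim1\qquad(n\geq k_0,\ t\in\R).
\end{equation}

Given distinct $t,t'\in E$, let $k$ be the least integer $\geq k_0$ with
$2Me^{-k}\leq|t-t'|$, and replace $k$ by $n$ if $k>n$. Then
$e^k\lesssim|t-t'|^{-1}$, and $\Gamma_{t'}(e^{-n},e^{-k})$ is disjoint from
$\Gamma_t(e^{-n},1)$. If $t'\in G_n$, then
$Y_k(t')\leq e^{k\Lambda^*(\beta)+|q|k^{2/3}}\lesssim|t-t'|^{-\omega'}$. Using
(D2) and (\ref{Szego}) again,
\begin{equation}\label{m2}
\E Z_n(t)Z_n(t')\lesssim|t-t'|^{-\omega'}\,
\E\Bigl[Y_n(t)\frac{Y_n(t')}{Y_k(t')}\Bigr]\lesssim|t-t'|^{-\omega'} .
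\end{equation}

By Frostman's theorem \cite[Chapter 8]{Mat}, $E$ carries a probability measure
$\sigma$ of finite $(\omega+\omega')$-energy. Let $d\sigma_n=Z_n\,d\sigma$. By
(\ref{m1}) and (\ref{m2}), the mass of $\sigma_n$ has mean bounded below and
second moment bounded above, and its $\omega$-energy has bounded mean. By the
Paley--Zygmund and Markov inequalities, there is $\varepsilon>0$ such that, for
each $n$, with probability at least $\varepsilon$ the mass lies in
$[\varepsilon,1/\varepsilon]$ and the $\omega$-energy is at most
$1/\varepsilon$. With probability at least $\varepsilon$ this happens for
infinitely many $n$. A weak limit point is then a nonzero measure of finite
$\omega$-energy, carried by $E\cap\bigcap_n\overline{G_n}$. It has no atoms, and
$\overline{G_n}\setminus G_n$ is countable, since it consists of endpoints of
intervals. So the limit measure is carried by $E\cap F_\beta$.

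The event that $E\cap F_\beta$ carries a nonzero measure of finite
$\omega$-energy is analytic, hence universally measurable, and it is unaffected
by changing $\X$ on compact sets. By (D4) it has probability $1$. Thus
$\dim(E\cap F_\beta)\geq\omega$ almost surely, for every
$\omega<\dim E-\Lambda^*(\beta)$.

\emph{Lower bound for $F$ and $F_0$.} Take $G_n=U_{e^{-n}}$ and
$Z_n=e^{n\gamma}\one_{G_n}$. Then (\ref{m1}) and (\ref{m2}) hold with
$\omega'=\gamma$, by (\ref{two}) and Theorem \ref{T2}. The argument above now
applies, because $\bigcap G_n=U\subset F\subset F_0$.
\end{proof}

\subsection{Approximation and visibility}

Write $\gamma(h)$ for the exponent of $A=(-h,h)$. By (\ref{gamma}) and
Proposition \ref{P1}, this function is continuous and strictly increasing,
with $\gamma(0^+)=0$ and $\gamma(h)>2\rho h$. So there is a unique $h_\psi$ with
\begin{equation*}
\gamma(h_\psi)=1,\qquad\text{and}\qquad h_\psi<\frac1{2\rho}.
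\end{equation*}
This constant is to the affine ensemble what Hurwitz's constant $1/\sqrt5$ is to
the points $m/n+i/n^2$. It also determines the visibility threshold. For a
Poisson process of intensity $\rho\mu$, the condition corresponding to the one
in (ii) below is $\sinh R<1/(2\rho)$; see \cite{Ly96,BJST}.

\begin{corollary}\label{C1}
Let $\psi$ be admissible and $R>0$. The following hold almost surely.
\begin{enumerate}
\item[(i)] For every real $t$, the inequality $|t-x|<h_\psi s$ has infinitely
many solutions $x+is\in\X_\psi$ with $s<1$. This fails for every smaller
constant.
\item[(ii)] There is a geodesic ray avoiding all open balls of hyperbolic
radius $R$ centred at the points of $\X_\psi$ if and only if $\sinh R<h_\psi$.
In that case the ideal endpoints of such rays form a set of dimension
$1-\gamma(\sinh R)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{T2} for $A=(-h,h)$. For (ii), let $h=\sinh R$. If $t$
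belongs to the set $F$ of the family $J_0$, a short enough vertical segment
ending at $t$ avoids all the balls.

Conversely, a geodesic ray ending at $t\in\R$ passes within hyperbolic distance
$O(y)$ of $t+iy$ as $y\to0$. If $|x-t|<hs-cs^2$, then $z$ is within distance
$R-cs/\cosh R$ of the point $t+i|z-t|$, and $|z-t|\leq s\cosh R$. For a large
integer $c$, depending on the ray, the ball at any such $z$ with $s$ small meets
the ray. So the endpoint of a ray that avoids all the balls belongs to the set
$F$ of one of the families $J_{-c}$, $c\in\mathbb N$.

Finally, the set $\{|x|<hs/2,\ s\geq1\}$ has infinite area. As the variance of a
count is at most its mean, this set almost surely contains infinitely many
points of $\X_\psi$, and their balls block every ray that ends at $\infty$.
Theorems \ref{T2} and \ref{T3} complete the proof.
\end{proof}

\section{The Maass--Landau processes}

We now take the wavelets $\psi_n^\alpha$, with $\alpha>0$ and $n\geq0$, whose
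Fourier transforms are normalized multiples of
$\xi^{\alpha/2}e^{-\xi}L_n^\alpha(2\xi)$. Here $L_n^\alpha$ is a Laguerre
polynomial, and $\rho=\alpha/(4\pi)$ \cite{ABJ}. We describe the aperture by an
angle $0<\theta<\pi$, setting $A_\theta=(-\tan\frac\theta2,\tan\frac\theta2)$.

\subsection{The Bergman space and the Gaussian power series}

For $\psi_0^1$ we have $\widehat{\psi_0^1}(\xi)=2\xi^{1/2}e^{-\xi}$, and the
correlation kernel with respect to Lebesgue measure is the Bergman kernel
$-1/(\pi(z-\overline w)^2)$. Peres and Vir\'ag \cite{PV} proved that the zeros
of
\begin{equation*}
\mathfrak f(w)=\sum_{k\geq0}g_kw^k,
\end{equation*}
where the $g_k$ are independent standard complex Gaussian variables, form the
DPP of the Bergman kernel of the unit disc. So the zeros are distributed as the
image of $\X_{\psi_0^1}$ under $w=(z-i)/(z+i)$. The Stolz angle of opening
$\theta$ at a point $\zeta$ of the unit circle is
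\begin{equation*}
S_\theta(\zeta)=\{w:|\zeta-w|\cos\tfrac\theta2<1-|w|\}.
\end{equation*}

\begin{corollary}\label{C2}
Fix $0<\theta<\pi$, and let $\theta_c=\pi(\sqrt{633}-3)/26$. Consider the set
of points $\zeta$ for which $\mathfrak f$ has only finitely many zeros in
$S_\theta(\zeta)$. If $\theta\geq\theta_c$, this set is almost surely empty. If
$\theta<\theta_c$, it almost surely has dimension
\begin{equation*}
1-\frac{\theta(3\pi+\theta)}{12(\pi^2-\theta^2)} .
\end{equation*}
\end{corollary}

\begin{proof}
By rotation invariance it suffices to consider the half circle
$\zeta=(t-i)/(t+i)$, $t\in[-1,1]$. Since
\begin{equation*}
|\zeta-w|=\frac{2|t-z|}{|t+i||z+i|},\qquad1-|w|^2=\frac{4s}{|z+i|^2},
\end{equation*}
the condition $w\in S_\theta(\zeta)$ reads
\begin{equation*}
|t-z|\cos\tfrac\theta2<s\cdot\frac{|t+i|}{|z+i|}\cdot\frac2{1+|w|}.
\end{equation*}
The product of the last two factors is at most $2\sqrt2$, and it equals
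$1+O(s)$ when $|t-z|=O(s)$. Hence there is $c=c(\theta)$ such that, for $s<1$
and the aperture $A_\theta$,
\begin{equation*}
t\in J_{-c}(z)\ \Longrightarrow\ w\in S_\theta(\zeta)\ \Longrightarrow\
t\in J_c(z).
\end{equation*}
The part of $S_\theta(\zeta)$ with $s\geq1$ is relatively compact in the disc.
So the exceptional set lies between the sets $F$ of the families $J_c$ and
$J_{-c}$. By Proposition \ref{P5} in the Appendix, both families have
$\gamma=\theta(3\pi+\theta)/(12(\pi^2-\theta^2))$. This equals $1$ when
$13\theta^2+3\pi\theta=12\pi^2$, that is, at $\theta=\theta_c$. Now apply
Theorems \ref{T2} and \ref{T3}.
\end{proof}

For a right angle the dimension is $29/36$. Poisson points with the same
intensity would have the critical opening $2\arctan(2\pi)\approx161.9^\circ$, in
place of $\theta_c\approx153.4^\circ$.

\subsection{Hyperbolic Maass--Landau levels}

Let $B>1/2$ and $0\leq n<B-1/2$. For $\alpha=2(B-n)-1$, the affine ensemble of
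$\psi_n^\alpha$ is the DPP $\X_{B,n}$ of the $n$-th Landau level of the Maass
Laplacian with magnetic field $B$ \cite{ABJ}. Put $\nu=B-n-i\tau$ and
\begin{equation}\label{weight}
m_\tau(\phi)=e^{2\tau\phi}(\cos\phi)^{\alpha-1}
\left|{}_2F_1\bigl(-n,\nu;\alpha+1;1+e^{2i\phi}\bigr)\right|^2 .
\end{equation}
Corollary \ref{C1} and Proposition \ref{P4} below give the visibility threshold
at every level.

\begin{corollary}
Let $\sinh R=\tan\frac\theta2$, and put
\begin{equation*}
\gamma=-\frac1{2\pi}\int_\R\log\left(1-
\frac{\int_{-\theta/2}^{\theta/2}m_\tau(\phi)\,d\phi}
{\int_{-\pi/2}^{\pi/2}m_\tau(\phi)\,d\phi}\right)d\tau .
\end{equation*}
If $\gamma\geq1$, then almost surely every geodesic ray meets an open ball of
radius $R$ centred at a point of $\X_{B,n}$. If $\gamma<1$, then almost surely
some rays avoid all these balls, and their ideal endpoints form a set of
dimension $1-\gamma$.
\end{corollary}

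\section{Appendix}

\subsection{The function $\lambda$ for Laguerre wavelets}

\begin{proposition}\label{P4}
Let $\psi=\psi_n^\alpha$ and $A=A_\theta$, and define $m_\tau$ by
(\ref{weight}) with $\nu=\frac{\alpha+1}2-i\tau$. Then
\begin{equation*}
\lambda(\tau)=\int_{-\theta/2}^{\theta/2}m_\tau(\phi)\,d\phi\Big/
\int_{-\pi/2}^{\pi/2}m_\tau(\phi)\,d\phi .
\end{equation*}
\end{proposition}

\begin{proof}
Use $L_n^\alpha(y)=\frac{(\alpha+1)_n}{n!}\,{}_1F_1(-n;\alpha+1;y)$ and integrate
term by term. Up to a constant factor, $\psi_\tau(u)$ equals
\begin{multline*}
\int_0^\infty\xi^{\nu-1}e^{-(1-iu)\xi}L_n^\alpha(2\xi)\,d\xi\\
=\frac{(\alpha+1)_n}{n!}\,\frac{\Gamma(\nu)}{(1-iu)^\nu}\,
{}_2F_1\Bigl(-n,\nu;\alpha+1;\frac2{1-iu}\Bigr).
\end{multline*}
For $u=\tan\phi$ we have $1-iu=e^{-i\phi}/\cos\phi$, so that
\begin{equation*}
\frac2{1-iu}=1+e^{2i\phi},\qquad
|(1-iu)^{-\nu}|^2du=e^{2\tau\phi}(\cos\phi)^{\alpha-1}d\phi .
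\end{equation*}
The factors that do not depend on $u$ cancel in (\ref{gamma}).
\end{proof}

\subsection{The exponent of the Bergman process}

\begin{proposition}\label{P5}
For $\psi=\psi_0^1$ and $A=A_\theta$,
\begin{equation*}
\lambda(\tau)=\frac{\sinh\theta\tau}{\sinh\pi\tau},\qquad
\gamma=\frac{\theta(3\pi+\theta)}{12(\pi^2-\theta^2)} .
\end{equation*}
\end{proposition}

\begin{proof}
Here $m_\tau(\phi)=e^{2\tau\phi}$, which gives $\lambda$. This function is even,
and for $\tau>0$,
\begin{equation*}
1-\lambda(\tau)=
\frac{(1-e^{-(\pi-\theta)\tau})(1+e^{-(\pi+\theta)\tau})}{1-e^{-2\pi\tau}} .
\end{equation*}
For $k>0$ we have $\int_0^\infty\log(1-e^{-k\tau})\,d\tau=-\pi^2/(6k)$ and
$\int_0^\infty\log(1+e^{-k\tau})\,d\tau=\pi^2/(12k)$. Hence
\begin{equation*}
\gamma=\frac\pi{12}\left(\frac2{\pi-\theta}-\frac1{\pi+\theta}-\frac1\pi\right)
=\frac{\theta(3\pi+\theta)}{12(\pi^2-\theta^2)} .\qedhere
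\end{equation*}
\end{proof}

\end{document}
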